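# Beyond Balancedness: Sharper Efficiency Bounds for Slice-Based Autobidding in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Mao, Mirrokni, Zhang and Zuo (NeurIPS 2024) study first-price auctions in which value-maximizing autobidders choose one bid multiplier per slice of the market. Under a regularity assumption on underbidding, they show that pure equilibria of markets with unbalancedness at most $t$ achieve a $1-t/2$ fraction of the optimal welfare, and they state that this is tight.

We improve their theorem in two ways, in the same model and with ties broken by a fixed priority order. First, we give a guarantee in terms of the matrix of market shares that is never weaker than theirs. For every such matrix it is tight up to $3\sqrt{s\delta}$, where $s$ is the number of slices and $\delta$ is the largest share of a bidder. When bidders' shares are spread evenly over the slices, the price of anarchy tends to $(1+1/\sqrt s)/2$ as $\delta\to0$, while the earlier guarantee tends to $1/2$. Second, we show that $1-t/2$ is not tight for any $t\in[2/5,1)$. As $t\to1$, the true value is $1-t/2+(1-t)^2/4+O((1-t)^3)$.

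## 1 Introduction

Many online advertisers delegate bidding to autobidders, which maximize value subject to a return-on-spend (RoS) constraint [Aggarwal et al., 2019]. In first-price auctions, the resulting welfare depends on how flexibly the autobidders bid. Equilibria are efficient when each bidder applies a single multiplier to all of its values [Deng et al., 2021]. With unrestricted bids, the price of anarchy (PoA) is $1/2$ [Liaw et al., 2023, Deng et al., 2022].

Between these extremes lies the model of Deng et al. [2024a], where the auctions are partitioned into slices and each bidder has one multiplier per slice. Deng et al. [2024b], the work closest to ours, prove that the PoA in this model is at least $1-\mathsf{unbal}/2$. Their parameter $\mathsf{unbal}$ is computed from the smallest market share in each slice.

This leaves two questions. First, with $n$ bidders the guarantee is never better than $(1+1/\sqrt n)/2$, so it says little about markets with many advertisers. What determines efficiency there? Second, the proof of the guarantee never uses the fact that bidders best respond. Can that fact improve the bound?

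### 1.1 Our Results

We keep the model of Deng et al. [2024b], including pure equilibria and their regularity assumption. Let $W$ be the matrix of each bidder's contribution to the optimal welfare in each slice.

- *A stronger guarantee, tight for every share matrix with small bidders.* We define the exposure $\Gamma(W)\le\mathsf{unbal}(W)/2$. The worst-case PoA over markets with share matrix $W$ lies between $1-\Gamma(W)$ and $1-\Gamma(W)+3\sqrt{s\delta}$ (Theorem 1). In the limit of small bidders, it is given exactly by an explicit convex program in $s$ variables.

- *A symmetry between bidders and slices.* The exposure is invariant under transposition, so the earlier guarantee also holds with bidders and slices exchanged. For example, with $10^4$ bidders, four slices and equal shares, the guarantee rises from $0.505$ to $0.75$.

- *A strictly better bound under the original parameter.* For $t\in[2/5,1)$, markets with unbalancedness at most $t$ have PoA at least $1-t/2+t^3(1-t)^2/16$. As $t\to1$, the exact improvement over $1-t/2$ is asymptotic to $(1-t)^2/4$ (Theorem 2). This corrects the tightness claim of Deng et al. [2024b].

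### 1.2 Further Related Work

Colini-Baldeschi et al. [2025] and Kroll et al. [2026] bound the liquid welfare of first-price auctions for more general bidder types, constraints and equilibrium notions. Aggarwal et al. [2023, 2024] study how channels or platforms set their auction rules when facing autobidders. To our knowledge, the bound of Deng et al. [2024b] is the best previous guarantee in terms of the shares within slices.

We use three existing ideas. The tradeoff between a slice's welfare loss and the overpayment of the bidder with the largest multiplier is from Deng et al. [2024b]. Our rounding argument is of Shapley–Folkman type [Starr, 1969, Aubin and Ekeland, 1976]. The deviation behind Theorem 2 refines the deviation to truthful bidding that underlies the bound of $1/2$ [Liaw et al., 2023, Deng et al., 2022].

## 2 Preliminaries

**Auctions and slices.** There are $n\ge2$ bidders and finitely many first-price auctions, partitioned into slices $S_1,\dots,S_s$. Bidder $i$ has value $v_{i,j}\ge0$ in auction $j$. It chooses multipliers $\theta_{i,k}\ge0$ and bids $\theta_{i,k}v_{i,j}$ in each $j\in S_k$. The *owner* (or rightful winner) of $j$ is the bidder with the highest value $v_j=\max_i v_{i,j}$. Ties in bids and in values are broken by one fixed priority order on the bidders. We assume $v_j>0$ and normalize $\sum_jv_j=1$.

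**Equilibria.** A bidder's *surplus* is the value it wins minus its payment. Given the other bids, a strategy is *feasible* if it has two properties:

- (RoS) The bidder's total surplus is nonnegative.
- (Regularity) Whenever $\theta_{i,k}<1$, bidder $i$ wins all auctions that it owns in $S_k$.

In an *equilibrium*, each bidder uses a feasible strategy that maximizes the value it wins. The *welfare* is the total value won, and the *loss* is one minus the welfare.

**Shares and price of anarchy.** Let $w_{i,k}$ be the sum of $v_j$ over the auctions in $S_k$ owned by $i$. We call $W=(w_{i,k})$ the *share matrix*, and write
$$w_k=\sum_i w_{i,k},\qquad V_i=\sum_k w_{i,k},\qquad \delta=\max_iV_i .$$
Let $\mathsf{PoA}(W)$ be the infimum of the welfare over all equilibria of all markets with share matrix $W$.

**Unbalancedness.** The balancedness of a nonzero column $k$ is $b_k=\min_i w_{i,k}/w_k$. Zero columns are ignored. Let
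$$F(\tau)=\inf\Big\{b\ge0:\sum_{k:\,b_k\le b}w_k\ge\tau\Big\},\qquad \varphi(b,y)=\tfrac12\Big(1+y-\sqrt{(1-y)^2+4by}\Big).$$
We use the variational form of the unbalancedness [Deng et al., 2024b, proof of Proposition 1]:
$$\mathsf{unbal}(W)=\sup\Big\{2\int_0^c\varphi(F(\tau),y(\tau))\,d\tau\ :\ c\in(0,1],\ y\ge0,\ \int_0^cy=1-c\Big\}.$$

The radicand in $\varphi$ equals $(y-1+2b)^2+4b(1-b)$, so $\varphi$ is concave and nondecreasing in $y$. It is also nonincreasing in $b$. If all $b_k\ge b$, Jensen's inequality therefore gives
$$\mathsf{unbal}(W)\le\max_c\Big(1-\sqrt{1-4c(1-c)(1-b)}\Big)=1-\sqrt b. \tag{1}$$

Finally, let
$$P(t)=\inf\{\mathsf{PoA}(W):\mathsf{unbal}(W)\le t\}.$$
Theorem 1 of Deng et al. [2024b] states that $P(t)=1-t/2$ for $t\in[2/5,1]$.

## 3 PoA of First-Price Auctions in Terms of the Share Matrix

### 3.1 The Exposure Parametrization

In each slice, a bidder can underbid to collect surplus, give up some of its own auctions, or spend surplus to win auctions of others. Our parameter measures the worst way to combine these actions.

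**Definition 1** (Exposure). A *schedule* for $W$ labels each cell $(i,k)$ as *save*, *cede* or *raid*. Each raid cell carries two numbers $u,x\ge0$, and has
$$\text{damage } ux,\qquad \text{expense } u(w_{i,k}+x),\qquad \text{demand }(1+u)x .$$
We require two conditions.

- In each row, the total expense is at most the total share of the save cells.
- In each column, the total demand is at most the total share of the cede cells.

The *exposure* $\Gamma(W)$ is the supremum of the total damage over all schedules.

A raid represents a bidder who uses multiplier $1+u$ to win auctions worth $x$ to itself and $(1+u)x$ to their owners. It overpays on those auctions and on its own. Unlike the unbalancedness, the exposure requires each bidder to finance its own overpayment.

Replacing the column constraints by prices gives a more explicit quantity. We write $z_+=\max\{z,0\}$.

**Definition 2** (Priced exposure). For $q\in[0,1]^s$, let
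$$g_{i,k}(R)=\Big(\sqrt{(1-q_k)R}-\sqrt{q_kw_{i,k}}\Big)_+^2,$$
$$\psi_i(q)=\max\Big\{\sum_l q_lw_{i,l},\ \max_{k,\ K\subseteq[s]\setminus\{k\}}\Big[g_{i,k}\Big(\sum_{l\in K}w_{i,l}\Big)+\sum_{l\notin K\cup\{k\}}q_lw_{i,l}\Big]\Big\}.$$
The *priced exposure* is $\Phi(W)=\min_{q\in[0,1]^s}\sum_i\psi_i(q)$.

To compare these quantities with $\mathsf{unbal}$, we need a dual description of the latter. For $\lambda,b\in[0,1]$, define
$$h_\lambda(b)=\sup_{u\ge0}\Big[(1-\lambda)(1-b)\frac u{1+u}-\lambda bu\Big]=\Big(\sqrt{(1-\lambda)(1-b)}-\sqrt{\lambda b}\Big)_+^2. \tag{2}$$
This function is nonincreasing in both $\lambda$ and $b$. For $\lambda\le1/2$ it satisfies $h_\lambda((1-2\lambda)^2)=\lambda$. Let $\lambda_0=(1-1/\sqrt2)/2$.

**Lemma 1.** *For every nonnegative matrix $W$ with entries summing to $1$, there is $\lambda\in[0,\mathsf{unbal}(W)/2]$ such that*
$$\sum_kw_k\max\{\lambda,h_\lambda(b_k)\}\le\mathsf{unbal}(W)/2 .$$
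*If $W$ has at least two rows, one can take $\lambda\ge\lambda_0$.*

*Proof.* Consider the concave program
$$\max\ \sum_kc_k\,\varphi(b_k,y_k/c_k)\quad\text{s.t.}\quad0\le c_k\le w_k,\quad y_k\ge0,\quad\sum_k(c_k+y_k)\le1,$$
where terms with $c_k=0$ are zero. Given a feasible point, lay out intervals of lengths $c_k$ from the origin, in increasing order of $b_k$. On the interval of $k$ we have $F\le b_k$. Set $y=y_k/c_k$ there, and then increase $y$ until its integral is $1-\sum_kc_k$. This shows that the program has value at most $\mathsf{unbal}(W)/2$.

The last constraint is strictly feasible. By Lagrangian duality, for some $\lambda\ge0$ the value equals
$$\sum_kw_k\max\Big\{\lambda,\ \sup_{y\ge0}\big[\varphi(b_k,y)-\lambda y\big]\Big\}.$$
In particular, $\lambda\le\mathsf{unbal}(W)/2\le1/2$.

For $u\ge0$, put $z=(1-b)u/(1+u)$ and $y=z+bu$. Then $z^2-(1+y)z+(1-b)y=0$ and $z\le\min\{1,y\}$, so $z=\varphi(b,y)$. Hence the inner supremum is at least $h_\lambda(b_k)$, which proves the first claim.

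With at least two rows, $b_k\le1/2$. If $\lambda<\lambda_0$, then $h_\lambda(b_k)\ge h_{\lambda_0}(b_k)\ge h_{\lambda_0}(1/2)=\lambda_0$, so we may replace $\lambda$ by $\lambda_0$. $\square$

**Proposition 1.** *The exposure has the following properties.*

1. *$\Gamma(W)=\Gamma(W^{\mathsf T})$.*
2. *$\Gamma(W)\le\frac12\min\{\mathsf{unbal}(W),\mathsf{unbal}(W^{\mathsf T})\}$.*
3. *$\Gamma$ weakly increases when a column or a row is split into two.*
4. *Each $\psi_i$ is convex, and $\Phi(W)-s\delta\le\Gamma(W)\le\Phi(W)$.*

*Proof.* **Part 1.** Transpose a schedule and exchange the labels save and cede. In a raid cell with share $w>0$, replace $(u,x)$ by $(x/w,uw)$. This preserves the damage and exchanges expense with demand.

In a raid cell with $w=0$, use $((1-\varepsilon)/\varepsilon,\ \varepsilon ux)$ instead. The new demand equals the old expense, the new expense is at most the old demand, and the damage is $(1-\varepsilon)ux$. Letting $\varepsilon\to0$ gives $\Gamma(W^{\mathsf T})\ge\Gamma(W)$. The reverse inequality follows by symmetry.

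**Part 2.** Take $\lambda$ from Lemma 1. For a given schedule, let $Z_k,E_k,A_k$ be the total damage, expense and saved share in column $k$. The row constraints give
$$\sum_kZ_k\le\sum_k\big(Z_k+\lambda A_k-\lambda E_k\big).$$
If column $k$ has no raid, its summand is at most $\lambda w_k$. Otherwise, let $u$ be its largest raid parameter. The corresponding cell has share at least $b_kw_k$, so
$$Z_k\le\frac u{1+u}\big((1-b_k)w_k-A_k\big),\qquad E_k\ge Z_k+ub_kw_k .$$
With $b=b_k$ and $\alpha=A_k/w_k\in[0,1-b]$, the summand is thus at most $w_kH_{b,u}(\alpha)$, where
$$H_{b,u}(\alpha)=\lambda\alpha+(1-\lambda)(1-b-\alpha)\frac u{1+u}-\lambda bu .$$
This function is affine in $\alpha$, and
$$H_{b,u}(0)\le h_\lambda(b),\qquad H_{b,u}(1-b)\le\lambda(1-b). \tag{3}$$
Lemma 1 now gives $\Gamma(W)\le\mathsf{unbal}(W)/2$. Part 1 gives the other bound.

**Part 3.** When a column is split, let both new columns inherit its labels. Suppose they contain fractions $\alpha$ and $1-\alpha$ of the ceded share. Replace each raid $(u,x)$ by $(u,\alpha x)$ and $(u,(1-\alpha)x)$. Both column constraints hold, and the total expense and damage in each row are unchanged. The statement for rows follows from Part 1.

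**Part 4.** A *plan* $\pi$ for bidder $i$ is a choice of labels and raid parameters in row $i$ that satisfies the row constraint. Its damage $z(\pi)$ is at most $V_i\le\delta$. Let $d_k(\pi)$ be the demand if the plan raids $k$, $-w_{i,k}$ if it cedes $k$, and $0$ if it saves $k$. A schedule consists of one plan per bidder with $\sum_id(\pi_i)\le0$. We claim that
$$\psi_i(q)=\sup_\pi\big[z(\pi)-q\cdot d(\pi)\big]. \tag{4}$$

Consider a raid with share $w=w_{i,k}$ and expense $R$. It contributes $x((1-q_k)u-q_k)$ to the right side. This can be positive only if $u>0$ and $(1-q_k)R>q_kw$. In that case it equals
$$(1-q_k)R+q_kw-\frac{q_kR}{u}-(1-q_k)uw\le g_{i,k}(R),$$
by the AM–GM inequality. When $g_{i,k}(R)>0$, equality holds at $u=\sqrt{q_kR/((1-q_k)w)}$, or in the limit if $q_kw=0$.

Each $g_{i,k}$ is convex, nondecreasing and zero at $0$. Hence $\sum_kg_{i,k}(R_k)\le\max_kg_{i,k}(R)$ whenever $\sum_kR_k\le R$, with $k$ ranging over the raid cells. It therefore suffices to spend the whole saved share on at most one raid and to cede the remaining cells. This proves (4), which implies that $\psi_i$ is convex and that $\Gamma\le\Phi$.

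For the remaining inequality, fix $\varepsilon>0$. By (4) and compactness of $[0,1]^s$, there are finite sets of plans $\Pi_i$ with
$$\min_{q\in[0,1]^s}\sum_i\max_{\pi\in\Pi_i}\big[z(\pi)-q\cdot d(\pi)\big]\ge\Phi-\varepsilon .$$
By linear programming duality, the left side equals
$$\max_{y,e\ge0}\ \sum_{i,\pi}y_{i,\pi}z(\pi)-\sum_ke_k\quad\text{s.t.}\quad\sum_\pi y_{i,\pi}=1\ \ \forall i,\qquad\sum_{i,\pi}y_{i,\pi}d_k(\pi)\le e_k\ \ \forall k .$$
A basic optimal solution has at most $n+s$ positive variables, so at most $s$ bidders use more than one plan. Let those bidders cede every cell. This weakly decreases every $d_k$ and costs at most $s\delta$ in damage.

Now remove any excess demand in column $k$ by decreasing the numbers $x$. This costs at most $e_k$, since damage falls no faster than demand. The resulting schedule has damage at least $\Phi-\varepsilon-s\delta$. $\square$

Evaluating $\psi_i$ does not require a search over all sets $K$. Let $\ell$ be the slope of $g_{i,k}$ at the total share of an optimal $K$. By convexity, $\{l\ne k:q_l\le\ell\}$ is also optimal. So only $O(s^2)$ terms need to be checked.

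### 3.2 Efficiency under the Two Parametrizations

**Theorem 1** (PoA for a given share matrix). *For every share matrix $W$,*
$$1-\Gamma(W)\ \le\ \mathsf{PoA}(W)\ \le\ 1-\Gamma(W)+3\sqrt{s\delta}.$$
*In particular,*
$$\mathsf{PoA}(W)\ge1-\tfrac12\min\{\mathsf{unbal}(W),\mathsf{unbal}(W^{\mathsf T})\}.$$
*Moreover, if $W^{(N)}$ is obtained by splitting each row of $W$ into $N$ equal rows, then*
$$\inf_N\mathsf{PoA}(W^{(N)})=\lim_{N\to\infty}\mathsf{PoA}(W^{(N)})=1-\Phi(W).$$

The first display is proved in Lemmas 2 and 3 of Appendix A. The rest follows from Proposition 1. For the last statement, note that $\psi_i$ is positively homogeneous in row $i$, so $\Phi(W^{(N)})=\Phi(W)$.

**Theorem 2** (PoA for a given unbalancedness). *For every $t\in[2/5,1)$,*
$$P(t)\ge1-\frac t2+\frac{t^3(1-t)^2}{16}.$$
*As $t\to1$,*
$$P(t)=1-\frac t2+\frac{(1-t)^2}4+O\big((1-t)^3\big).$$

Theorem 2 is proved in Appendix B. We now discuss what the two theorems imply.

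**Diversified bidders can substitute for balanced slices.** Suppose each bidder has at least a $b$ fraction of its own total share in every slice. Theorem 1 and (1) give $\mathsf{PoA}(W)\ge(1+\sqrt b)/2$. This holds however many bidders there are and however unequal their sizes.

**The cost of additional slices can be computed exactly.** Suppose $w_{i,k}=V_i/s$ for all $i,k$. Then $\sum_i\psi_i$ is symmetric and convex, so it has a minimizer of the form $q=(\lambda,\dots,\lambda)$. By the remark after Proposition 1, its value at such a point is $\max\{\lambda,h_\lambda(1/s)\}$. Thus $\Phi(W)=(1-1/\sqrt s)/2$, and
$$\frac12+\frac1{2\sqrt s}\ \le\ \mathsf{PoA}(W)\ \le\ \frac12+\frac1{2\sqrt s}+4\sqrt{s\delta}.$$
For such markets with small bidders, this quantifies the autobidder's dilemma over the whole range from one slice to arbitrarily many.

**Why the earlier bound is not tight.** Our results agree with the inequality $P(t)\ge1-t/2$ of Deng et al. [2024b], but contradict their Lemma 2, which claims a matching example. That example has three bidders, of whom only two own auctions in any one slice. Balancedness is defined by a minimum over all bidders, so each of its slices has balancedness $0$, and its unbalancedness is $1$. When all bidders have a share in the slices that generate surplus, the victims of overbidding also have surplus and can use it to win their auctions back.

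**Limitations.** The upper bound in Theorem 1 is informative only when $s\delta$ is small. Its construction uses priority tie-breaking and the restriction to pure deviations. The explicit gain in Theorem 2 is numerically small, and we do not determine $P(t)$ exactly for fixed $t<1$.

## A Proof of Theorem 1

**Lemma 2.** *Every equilibrium of a market with share matrix $W$ has loss at most $\Gamma(W)$.*

*Proof.* Let $\mathsf{val}_{i,k}$ be the value that $i$ wins in slice $k$. If $\theta_{i,k}<1$, then $i$ wins all of its own auctions in the slice. It wins no others: by regularity, an owner who loses $j$ bids at least $v_j$, whereas $i$ bids less than $v_j$. Thus $\mathsf{val}_{i,k}=w_{i,k}$. Label these cells save.

Label each remaining cell cede if $\mathsf{val}_{i,k}\le w_{i,k}$, and raid otherwise.

Fix a slice $k$, and let $Y=\sum_{\text{cede}}(w_{i,k}-\mathsf{val}_{i,k})$. For raid cells, put $u_i=\theta_{i,k}-1$ and $f_i=\mathsf{val}_{i,k}-w_{i,k}$. Every winning bid is at least the owner's bid, so
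$$\sum_i\theta_{i,k}(\mathsf{val}_{i,k}-w_{i,k})\ge0 .$$
Cede cells have multipliers at least $1$, and hence $\sum_{\text{raid}}(1+u_i)f_i\ge Y$. Choose $x_i\in[0,f_i]$ with $\sum_{\text{raid}}(1+u_i)x_i=Y$, and give the raid cells parameters $(u_i,x_i)$.

The column constraint holds because $Y$ is at most the ceded share. The loss in the slice is
$$Y-\sum_{\text{raid}}f_i\le Y-\sum_{\text{raid}}x_i=\sum_{\text{raid}}u_ix_i .$$
The expense of a raid is at most $u_i\mathsf{val}_{i,k}$, which is the bidder's overpayment in that slice. Positive surplus arises only in save cells, where it is at most $w_{i,k}$. So the RoS constraints imply the row constraints. We have obtained a schedule whose damage is at least the loss. $\square$

**Lemma 3.** *For every share matrix $W$, $\mathsf{PoA}(W)\le1-\Gamma(W)+3\sqrt{s\delta}$.*

*Proof.* Let $\eta=\sqrt{s\delta}$. A market in which only owners have positive values has an equilibrium with all multipliers $1$. Hence $\mathsf{PoA}(W)\le1$, and we may assume $\eta<1$.

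We turn an arbitrary schedule into an equilibrium. The difficulty is that a bidder may save in one slice and cede in another, and would then like to buy back what it ceded. We make any such attempt also win a block of auctions that the bidder cannot afford.

*Guards and targets.* In each slice $k$, go through the ceding bidders in decreasing order of priority. Call them *guards* until their total share $G_k$ is at least $\delta/\eta$, or until none are left. The remaining ceding bidders are *targets*. Then $G_k\le\delta/\eta+\delta$. If the slice has a target, then $G_k\ge\delta/\eta$, and every guard has priority over every target.

Decrease the numbers $x$ just enough that the demand in each column is at most the share of its targets. The total damage falls by at most $\sum_kG_k\le\eta+\eta^2$.

*The market.* Fix $\varepsilon\in(0,1-\eta)$. For each raid $(u,x)$, let
$$u'=(1-\varepsilon)u,\qquad M=(1-\eta-\varepsilon)(1+u')x .$$
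Cancel the raid if $M\le x$. To each remaining raid, assign pieces of the targets' shares in its slice, of total size $M$. The pieces can be chosen disjoint because $M\le(1+u)x$.

Create one auction for each piece, and one for the unassigned remainder of each cell, omitting those of size zero. The values are as follows.

- The bidder from whose cell the auction was formed values it at its size $v$.
- A raider values each piece assigned to it at $vx/M<v$.
- Each target in a slice values each guard's auction in that slice at $(1-\eta)v$.
- All other values are zero.

This market has share matrix $W$.

*The strategies.* Use multiplier $\varepsilon$ in save cells, $1+u'$ in the remaining raid cells, and $1$ elsewhere. A raider bids $v/(1-\eta-\varepsilon)$ on each assigned piece and wins it. All other auctions go to their owners, so regularity holds.

A save cell yields surplus $(1-\varepsilon)w_{i,k}$, and a raid overpays by $(1-\varepsilon)u(w_{i,k}+x)$. The row constraints therefore imply the RoS constraints.

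*Best responses.* A bidder $i$ loses auctions of positive value only in slices where it is a target. To win any of them, it needs a multiplier strictly above $1/(1-\eta)$ in such a slice $k$. For its own pieces this follows from their price. For the guards' auctions it follows from their price and the guards' priority.

Such a multiplier wins all the guards' auctions in slice $k$, and the surplus on these is less than $-\eta G_k\le-\delta$. The auctions that $i$ owns can supply surplus at most $V_i\le\delta$. No other auction can supply positive surplus: if $i$ values it positively, its owner bids $v_j\ge v_{i,j}$. So every deviation that increases value violates the RoS constraint, and the profile is an equilibrium.

*The loss.* The loss is $\sum(M-x)_+$, summed over all raids, including the cancelled ones. As $\varepsilon\to0$, it tends to a limit of at least
$$\sum ux-\eta\sum(1+u)x\ge\sum ux-\eta .$$
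This is at least the original damage minus $2\eta+\eta^2$, and $2\eta+\eta^2\le3\eta$. Taking the supremum over schedules proves the lemma. $\square$

## B Proof of Theorem 2

**Lemma 4.** *Suppose $\mathsf{unbal}(W)\le t<1$. There is $\lambda\in[\lambda_0,t/2]$ such that, with $\beta=(1-2\lambda)^2$, the loss $L$ of every equilibrium satisfies*
$$L+\lambda\beta L\cdot\frac{\max\{L/2,\ L-\beta\}}{1-L}\le\frac t2. \tag{5}$$

*Proof.* Take $\lambda\ge\lambda_0$ from Lemma 1. Let $b'_k=\min\{b_k,\beta\}$ and
$$m_k=h_\lambda(b'_k)=\max\{\lambda,h_\lambda(b_k)\}.$$
Then $\sum_km_kw_k\le t/2$. At $u=1/\sqrt\beta\ge1$, the bracket in (2) is affine in $b$, has slope at most $-\lambda$, and equals $\lambda$ at $b=\beta$. Therefore $m_k\ge\lambda+\lambda(\beta-b'_k)$, that is,
$$\lambda(1-b'_k)\le m_k-\lambda\beta. \tag{6}$$

Let $p_j$ be the price of auction $j$ and $a_j$ the winner's value. The *mass* of a set of auctions is the sum of its $v_j$. Call an auction *saved* if its owner's multiplier is below $1$. Let $A_k$ be the saved mass in slice $k$, and let $A=\sum_kA_k$. Saved auctions go to their owners, and unsaved auctions have $p_j\ge v_j$. The RoS constraints give
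$$L\le\sum_{j\text{ unsaved}}(p_j-a_j)\le\sum_{j\text{ saved}}(a_j-p_j)\le A. \tag{7}$$

Define the *score* of auction $j$ to be $v_j-a_j+\lambda(a_j-p_j)$. The total score is at least $L$, again by the RoS constraints. We bound it slice by slice. Let $T_k=\max_i\theta_{i,k}$.

*Slices with $T_k<1$.* Here $A_k=w_k$. Put $\sigma_k=(1-T_k)b'_kw_k$, so that every bidder earns surplus at least $\sigma_k$ in the slice. The score of the slice is
$$\lambda\sum_i(1-\theta_{i,k})w_{i,k}\le\lambda(1-T_kb'_k)w_k=\lambda(1-b'_k)w_k+\lambda\sigma_k .$$
This is at most $m_kw_k$. By (6), it is also at most $m_kw_k-\lambda\beta A_k+\lambda\sigma_k$.

*Slices with $T_k\ge1$.* Choose a bidder with multiplier $T_k$, and *mark* mass $b'_kw_k$ of its auctions. For accounting purposes, an auction may be marked fractionally. Marked auctions have $a_j=v_j$ and $p_j=T_kv_j$, so their total score is $-\lambda(T_k-1)b'_kw_k$.

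Every unsaved auction has $p_j\ge v_j$ and $a_j\ge p_j/T_k$. Its score is therefore at most
$$(1-\lambda)(1-1/T_k)v_j-\lambda(p_j-v_j).$$
Let $D_k$ be the sum of $p_j-v_j$ over the unmarked, unsaved auctions of the slice. With $H$ as in the proof of Proposition 1, the score of the slice is at most
$$w_kH_{b'_k,\,T_k-1}(A_k/w_k)-\lambda D_k\le m_kw_k-\lambda\beta A_k-\lambda D_k .$$
Indeed, by (3) and (6), the affine function $H$ is at most $m_k$ at $0$ and at most $m_k-\lambda\beta$ at $1-b'_k\le1$.

Let $\sigma=\sum\sigma_k$ and $D=\sum D_k$, each summed over the slices where it is defined. Adding the bounds gives both
$$L\le\frac t2-\lambda D\qquad\text{and}\qquad L\le\frac t2-\lambda D-\lambda\beta A+\lambda\sigma. \tag{8}$$

*A deviation.* We now show that $D$ is large when $\sigma$ is. Put $\gamma=\sigma/(1-L)$. Let bidder $i$ keep each of its multipliers that is below $1$, and change all the others to $1+\gamma$. This respects regularity, and the unchanged slices supply surplus at least $\sigma$.

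In the changed slices, $i$ originally bid at least its value, so $v_{i,j}\le p_j$. Its overpayment there is now at most
$$\gamma\sum_jp_j\le\gamma(1-L)=\sigma .$$
So the deviation is feasible.

Call an unsaved auction $j$ *blocked* if a bidder other than its owner bids at least $(1+\gamma)v_j$. The deviation wins every unblocked auction that $i$ owns. Since no bidder gains by deviating, summing over bidders shows that the blocked mass is at least $L$.

Let $Q$ be the mass of the unmarked, unsaved auctions with $p_j\ge(1+\gamma)v_j$. The unmarked blocked mass is at most $Q$. The marked blocked mass is at most $\sum_kb'_kw_k\le\beta$.

The marked blocked mass is also at most $Q$. To see this, suppose a marked auction in slice $k$ is blocked. Then another bidder has multiplier at least $1+\gamma$ there. All of that bidder's auctions in the slice count toward $Q$, and their mass is at least $b'_kw_k$.

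It follows that $Q\ge\max\{L/2,L-\beta\}$. Hence
$$D\ge\gamma Q\ge\kappa\sigma,\qquad\text{where }\kappa=\frac{\max\{L/2,L-\beta\}}{1-L}.$$
By (8), $L\le1/2$, so $\kappa\in[0,1]$. Combine the two inequalities in (8) with weights $1-\kappa$ and $\kappa$. This gives $L\le t/2-\kappa\lambda\beta A$, and (7) yields (5). $\square$

**Lemma 5.** *For $t\in[1/2,1)$ and $b=(1-t)^2$,*
$$P(t)\le1-\frac t2+\frac{b(1+b)}{4-2b}.$$

*Proof.* Let $r=1-t\le1/2$ and $d\in(0,b)$. Define
$$e=\frac{b(1+d)}{1+r},\qquad c=1-b-e,\qquad x=r\big((1-r)c+e\big),\qquad\theta=1+\frac1r .$$
Let $y$ be slightly larger than $r(1-r)d$, and let $\varepsilon>0$ be small. Consider the following unnormalized two-bidder market, in which bidder 1 has priority.

| Slice | Auction | Value of bidder 1 | Value of bidder 2 | Multipliers $(\theta_{1,k},\theta_{2,k})$ |
|---|---|---|---|---|
| 1 | 1 | $1-b$ | $0$ | $(0,\varepsilon)$ |
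| | 2 | $0$ | $b$ | |
| 2 | 3 | $bc$ | $0$ | $\big(\theta,\ \theta x/((1-b)c)\big)$ |
| | 4 | $x$ | $(1-b)c$ | |
| 3 | 5 | $0$ | $bd$ | $(1,\theta)$ |
| | 6 | $(1-b)d$ | $y$ | |

We have $e\le b\le1/4$ and $c\ge1/2$. Hence $(1-b)c-x=(1-r)c-re>0$, and bidder 2 owns auction 4. Since $y<(1-b)d$, bidder 1 owns auction 6. Every slice has balancedness $b$, so the unbalancedness is at most $t$ by (1). Direct substitution gives
$$\theta x=(1-b)c+b+bd,\qquad(\theta-1)(bc+x)=1-b,\qquad x\ge r(1-r)(1-b)\ge(1-b)d. \tag{9}$$

Bidder 1 wins auctions 1, 3 and 4, and its surplus is zero by (9). Bidder 2 wins auctions 2, 5 and 6, because $\theta y>(1-b)d$. Its overpayment $(\theta-1)(bd+y)$ is arbitrarily close to $d<b$, so it is covered by the surplus $(1-\varepsilon)b$ from slice 1. Only slice 1 has multipliers below $1$, and both bidders win their own auctions there. Thus both strategies are feasible.

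Bidder 2 can gain only by winning auction 4. By (9), this costs more than the total value of the auctions it owns. Auction 6 cannot supply surplus, so no such deviation is feasible.

Bidder 1 can gain only by winning auction 6. Since $x\ge(1-b)d$, it must also keep auction 4. Keeping auction 4 requires overpaying by at least $1-b$ in slice 2, which is all the surplus that slice 1 can supply. Auction 6 costs strictly more than its value, so this deviation is infeasible too. The profile is therefore an equilibrium.

Let $y\downarrow r(1-r)d$ and then $d\uparrow b$. In the limit $e=b(1+b)/(1+r)$, and the normalized loss is
$$\frac{(1-r)(c+d)-re}{1+c+d}=\frac{1-r-e}{2-e}=\frac t2-\frac{b(1+b)}{4-2e}.$$
The lemma follows from $e\le b$. $\square$

*Proof of Theorem 2.* Let $t\in[2/5,1)$, and take $\lambda,\beta,L$ as in Lemma 4. The function $\lambda(1-2\lambda)^2$ first increases and then decreases on $[0,1/2]$, so its minimum over $[\lambda_0,t/2]$ is at an endpoint. Since $\lambda_0/2>0.072\ge t(1-t)^2/2$, we have
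$$\lambda\beta\ge t(1-t)^2/2 .$$

Suppose that $L>t/2-t^3(1-t)^2/16$. Then $L\ge\frac{127}{128}\cdot\frac t2>0.19$, and so $L^2/(1-L)\ge t^2/4$. The second term in (5) is then at least $t^3(1-t)^2/16$, a contradiction. This proves the first statement.

For the second statement, let $r=1-t\to0$. Lemma 5 gives the upper bound on $P(t)$. For the lower bound, we may assume $L>t/2-r^2$, so that $L=1/2-O(r)$. Note that $\beta\ge r^2$.

- If $\beta\ge16r^2$, the second term in (5) is at least $4\lambda_0r^2(1-O(r))$. This exceeds $r^2/4$ for small $r$.
- If $\beta<16r^2$, both $\lambda$ and $L-\beta$ equal $1/2-O(r)$. The second term in (5) is then at least $r^2/4-O(r^3)$.

In both cases $L\le t/2-r^2/4+O(r^3)$, as required. $\square$
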